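# Capacitated Facility Location with Customer-Specific Tariffs: a Constant Ratio and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study facility location in a metric space where each customer has its own tariff, a nondecreasing function that converts distance into cost per unit delivered. Such costs can violate the triangle inequality by any factor. Let $\Gamma$ be the largest factor by which a customer's price per kilometer can increase with distance. For hard capacities and divisible demands, we give a deterministic $(15+\ln\Gamma)$-approximation. The ratio is thus 15 for arbitrary concave tariffs, where to our knowledge only logarithmic ratios were available. Conversely, for every family of tariffs closed under positive multiples, the problem is NP-hard to approximate within $(1/3-o(1))\ln\Gamma$. Unless P = NP, such a family therefore admits a constant ratio exactly when $\Gamma$ is finite. For weighted $p$-th powers of distance, every fixed $p>1$ gives $\Omega(\ln n)$ hardness with $n$ customers, even in three-dimensional Euclidean space. We also classify the soft-capacitated problem, which is governed by a different parameter and has a constant ratio for every fixed $p$.

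**Key-words**: facility location, hard capacities, concave costs, set covering, valid inequalities.

## 1 Introduction

In the Capacitated Facility Location Problem (CFLP), some of $m$ sites must be opened so as to supply $n$ customers within the capacities of the sites, at minimum opening and connection cost. In the Soft-Capacitated problem (SCFLP), any number of identical production lines may be installed at a site. Both problems have mostly been studied under two opposite assumptions on connection costs.

When the cost per unit of demand is a metric, constant ratios are known. Bansal, Garg and Gupta [4] obtain 5 for CFLP with divisible demands by local search. An, Singh and Svensson [2] obtain a constant by linear programming. Mahdian, Ye and Zhang [16] obtain 2 for SCFLP. For the uncapacitated problem (UFLP), the lower bound 1.463 of Guha and Khuller [12] has now been matched; see [14]. When costs are arbitrary, all these problems contain the Set Covering Problem (SCP). Alfandari [1] gives the ratio $(1+\epsilon)H(n)$ for SCFLP, where $H(n)$ is the $n$-th harmonic number, and submodular covering gives ratios for CFLP that are logarithmic in the data [5].

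Alfandari motivates arbitrary costs by observing that transportation prices depend on the quantity carried as well as on distance. He also asks what can be achieved under hard capacities. If prices are exactly proportional to quantity and distance, the cost per ton is still a metric. This fails as soon as the rate per ton-kilometer varies between customers, for instance through quantity discounts. It is then natural to ask which transportation costs make the problem as hard as SCP, and which allow a constant ratio. For UFLP, Byrka and Lewandowski [6] obtain 1.488 when each customer has its own concave cost function. Their reduction replaces a customer by independently served copies and does not preserve capacities. For CFLP we know of no earlier sublogarithmic ratio, even when the unit cost is the distance multiplied by a weight depending on the customer.

We answer the question, up to an absolute constant factor in the ratio, for every family of tariffs closed under positive multiples. With hard capacities and divisible demands, the best ratio is $\Theta(1+\ln\Gamma)$ unless P = NP, where $\Gamma$ measures how far the tariffs are from concave. With soft capacities it is $\Theta(1+\ln\Lambda)$, where $\Lambda$ bounds the effect of doubling a distance. The two differ because a full site passes demand on: one customer displaces a second, who displaces a third, and so forth. When many short moves are much cheaper than one long move, these chains can encode any set system.

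Our algorithm follows the outline of [2]. We open the sites with large fractional value, fill them using doubled fractional assignments, and either round the remainder or find a cutting plane, as in [7]. The analysis in [2] replaces a chain of displacements by one direct trip of its first customer. With individual tariffs, that trip can be arbitrarily more expensive than the chain. We instead let a linear system decide which customers travel and how far. If the system is infeasible, a level set of its Farkas multipliers yields a violated inequality.

Section 2 states the problems and the inequalities. Section 3 treats the linear system. The algorithms are analyzed in section 4 and the lower bounds are proved in section 5. Section 6 collects the main theorems.

## 2 Problem statement and valid inequalities

Let $I$ be the set of $n$ customers and $J$ the set of $m$ sites. They lie in a space with metric $\delta$, and several of them may share a location. Customer $i$ has demand $d_i$. Site $j$ has opening cost $f_j\ge0$ and capacity $K_j$. Demands and capacities are positive integers. We call $a_j=f_j/K_j$ the *price* of site $j$.

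A *tariff* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$, not necessarily continuous. Customer $i$ has a tariff $g_i$, and each unit it receives from $j$ costs $c_{ij}=g_i(\delta_{ij})$. The algorithms access the tariffs only through these numbers, and their input is assumed rational. We use the notation $x(X,Y)=\sum_{i\in X,j\in Y}x_{ij}$ and $y(Y)=\sum_{j\in Y}y_j$. CFLP is the program

$$\text{Minimize}\quad f(y)+c(x)=\sum_{j}f_jy_j+\sum_{i,j}c_{ij}x_{ij}\tag{1}$$

$$\text{s.t.}\quad x(i,J)=d_i\qquad\text{for } i\in I\tag{2}$$

$$x(I,j)\le K_jy_j\qquad\text{for } j\in J\tag{3}$$

$$x_{ij}\ge0,\quad y_j\in\{0,1\}.\tag{4}$$

We assume it is feasible. Demand is divisible here, since under single sourcing even feasibility is NP-complete. For unit demands the two versions coincide, by integrality of flows. In SCFLP, $y_j$ is any nonnegative integer and, as in [1], each customer must be supplied by a single site.

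For $S\subseteq J$, let $F(S)$ be its opening cost and $C(S)$ the least connection cost when exactly $S$ is open.

**Definition 1.** For a family of tariffs, $\Gamma$ and $\Lambda$ are the least numbers, at least 1 and possibly infinite, such that every member $g$ satisfies

$$h\,g(r)\le\Gamma\,r\,g(h)\quad(0\le h\le r),\qquad\qquad g(2r)\le\Lambda\,g(r)\quad(r\ge0).\tag{5}$$

Always $\Lambda\le2\Gamma$. Concave tariffs have $\Gamma=1$. The tariffs $wr^p$ have $\Lambda=2^p$, and they have $\Gamma=\infty$ when $p>1$.

The CFLP algorithm uses the first inequality of (5) only for the distances from a customer to two sites. It can therefore work with the least $\Gamma\ge1$ valid for these distances, which is computable from the input.

**Definition 2.** A *frame* consists of:

(i) a set $X\subseteq I$ and two disjoint sets $B,G\subseteq J$;

(ii) a nonnegative matrix $M$, zero outside $X\times B$, with $M(X,j)=K_j$ for $j\in B$ and $\rho_i:=d_i-M(i,B)\ge0$ for $i\in X$;

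(iii) a function $R$ on $I\cup J$ that is either identically $\infty$, or finite and nonnegative with $|R(v)-R(v')|\le\delta_{vv'}$ for all $v,v'$.

Given a frame, put $V_i=\{j\in G:\delta_{ij}<R(i)\}$. Put $\tau_{ij}=\delta_{ij}/R(i)$ if $\delta_{ij}<R(i)$, and $\tau_{ij}=1$ otherwise. In particular, $\tau=0$ when $R=\infty$.

Once $B$ is filled, a residual demand $\rho_i$ that finds no open site in $V_i$ must either leave $B\cup G$ or cause a long chain of displacements. The next inequality expresses this.

**Proposition 1.** *For every frame, every solution of (2)–(4) satisfies*

$$\sum_{i\in X}\rho_i\bigl(1-y(V_i)\bigr)\le x\bigl(X,J\setminus(B\cup G)\bigr)+2\sum_{i\in X}\sum_{j\in J}\tau_{ij}(x_{ij}+M_{ij}).\tag{6}$$

**Proof.** Let $O$ be the set of open sites of $G$. We construct $\pi:I\cup J\to[0,1]$ such that:

(a) $\pi(j)=0$ for $j\in O$;

(b) $\pi(i)=1$ whenever $V_i\cap O=\emptyset$;

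(c) $|\pi(i)-\pi(j)|\le2\tau_{ij}$ for $i\in I$ and $j\in J$.

If $R=\infty$, take $\pi\equiv1$ when $O$ is empty and $\pi\equiv0$ otherwise. If $R$ is finite, the function $D(v)=\min\{R(v),\delta(v,O)\}$ is 1-Lipschitz, with the convention $\delta(v,\emptyset)=\infty$. Put $\pi(v)=D(v)/R(v)$ where $R(v)>0$. Where $R(v)=0$, put $\pi(v)=1$ for a customer and $\pi(v)=0$ for a site.

Properties (a) and (b) are immediate, as is (c) when $\tau_{ij}=1$. If $\delta_{ij}<R(i)$, then $R(i)$ and $R(j)$ are both positive, and (c) follows from

$$\pi(i)-\pi(j)=\frac{D(i)-D(j)}{R(i)}+\pi(j)\,\frac{R(j)-R(i)}{R(i)}.$$

By (b), the left side of (6) is at most $\sum_{i\in X}\rho_i\pi(i)$. Since $\rho_i=\sum_j(x_{ij}-M_{ij})$, property (c) gives

$$\sum_{i\in X}\rho_i\pi(i)\le\sum_j\pi(j)\bigl(x(X,j)-M(X,j)\bigr)+2\sum_{i\in X}\sum_j\tau_{ij}(x_{ij}+M_{ij}).$$

Consider the first sum on the right. A site of $B$ contributes at most zero, because $M$ fills it. A site of $G$ contributes zero, because it is either closed or has $\pi(j)=0$. Any other site contributes at most $x(X,j)$. □

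## 3 Reformulation of the residual demand

Fix a rational point $(x,y)$ satisfying (2), (3), $x\ge0$ and $0\le y\le1$. Divide the sites into

$$A=\{j:y_j\ge1/10\},\qquad Z=J\setminus A.$$

**Definition 3.** A *request* is a triple $t=(i_t,r_t,\ell_t)$ consisting of a customer, a radius $r_t\in\{\delta_{i_tj}:j\in J\}$ and a price limit $\ell_t\in\{a_j:j\in J\}$. It *accepts* site $j$ if $\delta_{i_tj}\le24r_t$ and $a_j\le\ell_t$. We put

$$N_t=\{j\in Z:\delta_{i_tj}\le r_t,\ a_j\le\ell_t\},\qquad \bar c_t=\max\{c_{i_tj}:j\in J,\ \delta_{i_tj}\le24r_t\}.$$

There are at most $nm^2$ requests. We try to supply part of the demand from $A$ and to express the rest through requests. The variables, all nonnegative, are the shipments $M_{ij}$ for $j\in A$, the amount $q_t$ of each request, and its distribution $z_{tj}$ over $j\in N_t$. They must satisfy

$$M_{ij}\le2x_{ij},\qquad M(I,j)\le K_j\qquad\text{for } i\in I,\ j\in A\tag{7}$$

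$$\sum_{k\in N_t}z_{tk}=q_t,\qquad z_{tj}\le2y_jq_t\qquad\text{for all } t \text{ and } j\in N_t\tag{8}$$

$$M(i,A)+\sum_{t:\,i_t=i}q_t\ge d_i\qquad\text{for } i\in I\tag{9}$$

$$\sum_tz_{tj}\le5K_jy_j\qquad\text{for } j\in Z\tag{10}$$

$$\sum_t\ell_tq_t\le5\sum_{j\in Z}f_jy_j\tag{11}$$

$$\sum_t\bar c_tq_t\le1440\,\Gamma\,c(x).\tag{12}$$

Here $z_{tj}=0$ for $j\notin N_t$, and $q_t=0$ if $N_t$ is empty. Since $(x,y)$ is fixed, this is a linear system. Constraints (7) and (8) adapt the partial assignments and semi-integral solutions of [2].

The following lemma is the only place where the CFLP algorithm uses the shape of the tariffs. It compares two costs of the same customer.

**Lemma 1.** *Consider a frame with finite $R$ and a request $t$ with $i_t=i$ and $r_t=R(i)$. Then $\tau_{ij}\bar c_t\le24\Gamma c_{ij}$ for every site $j$.*

**Proof.** Write $\bar c_t=c_{ik}$ with $\delta_{ik}\le24R(i)$. If $\delta_{ij}\ge\delta_{ik}$, use $c_{ik}\le c_{ij}$ and $\tau_{ij}\le1$. Otherwise $R(i)>0$ and $\tau_{ij}\le\delta_{ij}/R(i)\le24\delta_{ij}/\delta_{ik}$. The claim then follows from $\delta_{ij}c_{ik}\le\Gamma\delta_{ik}c_{ij}$, which is (5). □

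**Proposition 2.** *In polynomial time one can find either a solution of (7)–(12) or a frame whose inequality (6) is violated by $(x,y)$.*

**Proof.** Suppose the system is infeasible. By Farkas' lemma, we can compute nonnegative multipliers $\alpha_i,\lambda_j,\eta,\mu$ for (9), (10), (11), (12) whose weighted sum of violations is positive at every nonnegative point satisfying (7) and (8).

Take $q=z=0$ and use $f_j=a_jK_j$. For every $M\ge0$ satisfying (7), we get

$$\sum_i\alpha_i\bigl(d_i-M(i,A)\bigr)>5\sum_{j\in Z}K_jy_j(\lambda_j+\eta a_j)+1440\,\mu\Gamma c(x).\tag{13}$$

Next, let $\xi$ be a probability vector on some $N_t$ with $\xi_j\le2y_j$. Taking $z_{tj}=q_t\xi_j$ and letting $q_t\to\infty$, we get

$$\alpha_{i_t}\le\mu\bar c_t+\eta\ell_t+\sum_j\xi_j\lambda_j.\tag{14}$$

*Construction of the frames.* For $\theta>0$, put

$$X_\theta=\{i:\alpha_i>\theta\},\qquad G_\theta=\{j\in Z:\max(\lambda_j,\eta a_j)\le2\theta/5\}.$$

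Let $R_\theta(v)$ be the least $r\ge0$ such that $y(\{j\in G_\theta:\delta_{vj}\le r\})\ge1/2$. If $y(G_\theta)<1/2$, put $R_\theta=\infty$. This function satisfies Definition 2(iii).

Consider the flow network in which customer $i$ is a source of at most $d_i$ units, the arc from $i$ to $j\in A$ has capacity $2x_{ij}$, and site $j$ absorbs at most $K_j$ units. Insert the customers in nonincreasing order of $\alpha_i$, and augment to a maximum flow after each insertion. Augmentations never decrease the total flow of a customer. Hence the final flow $M$, restricted to any $X_\theta$, is a maximum flow for $X_\theta$.

Put $U_\theta=\sum_{i\in X_\theta}(d_i-M(i,A))$. For this $M$, the left side of (13) equals $\int_0^\infty U_\theta\,d\theta$.

Fix $\theta$ and consider the residual network of the flow restricted to $X_\theta$. Let $X\subseteq X_\theta$ and $B\subseteq A$ be the customers and sites reachable from the customers of $X_\theta$ with unserved demand. By maximality, every site of $B$ is filled by customers of $X_\theta$, and all these customers belong to $X$. Every arc from $X$ to $A\setminus B$ is saturated.

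Thus $X$, $B$, $G_\theta$, the restriction of $M$ to $X\times B$, and $R_\theta$ form a frame, and

$$\sum_{i\in X}\rho_i=U_\theta+2x(X,A\setminus B).\tag{15}$$

At most $n+m+1$ distinct frames arise as $\theta$ varies. We test them all. Assume that $(x,y)$ satisfies (6) for each of them; we shall contradict (13).

*One value of $\theta$.* Write $\tau^\theta$ for the coefficients of the frame. The choice of $R_\theta$ gives $y(V_i)\le1/2$. Since $M\le2x$, inequality (6) yields

$$\frac12\sum_{i\in X}\rho_i\le x(X,A\setminus B)+x(X,Z\setminus G_\theta)+6\sum_{i\in X}\sum_j\tau^\theta_{ij}x_{ij}.$$

On substituting (15), the terms $x(X,A\setminus B)$ cancel. Using (3), we obtain

$$U_\theta\le2\sum_{j\in Z\setminus G_\theta}K_jy_j+12\sum_{i\in X_\theta}\sum_j\tau^\theta_{ij}x_{ij}.\tag{16}$$

We claim that

$$\tau^\theta_{ij}\le120\,\mu\Gamma c_{ij}/\alpha_i\qquad\text{for } i\in X_\theta,\ j\in J.\tag{17}$$

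This is trivial if $R_\theta=\infty$. Otherwise, take the request $t=(i,R_\theta(i),\max_{k\in G_\theta}a_k)$. Let $\xi$ be proportional to $y$ on the sites of $G_\theta$ within distance $R_\theta(i)$ of $i$. These sites belong to $N_t$ and have total value at least $1/2$, so (14) applies. It gives

$$\alpha_i\le\mu\bar c_t+4\theta/5\le\mu\bar c_t+4\alpha_i/5.$$

Hence $\alpha_i\le5\mu\bar c_t$, and Lemma 1 proves (17).

*Integration.* A site $j\in Z$ lies outside $G_\theta$ only for $\theta<\frac52(\lambda_j+\eta a_j)$. A customer $i$ lies in $X_\theta$ only for $\theta<\alpha_i$. Integrating (16) and using (17), we find

$$\int_0^\infty U_\theta\,d\theta\le5\sum_{j\in Z}K_jy_j(\lambda_j+\eta a_j)+1440\,\mu\Gamma c(x).$$

This contradicts (13). □

## 4 Rounding heuristics and worst-case analysis

We first treat requests without capacities. This is a covering problem with priorities, related to those of [8, 17]. Its rounding uses a laminar family of enlarged balls, a device also found in [13].

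**Lemma 2.** *Let $Z'\subseteq J$, let $y'\ge0$ be a vector on $Z'$, and let $T$ be a set of requests such that*

$$y'(\{j\in Z':\delta_{i_tj}\le r_t,\ a_j\le\ell_t\})\ge1\qquad\text{for } t\in T.$$

*In polynomial time one can find $S\subseteq Z'$ with $F(S)\le\sum_{j\in Z'}f_jy'_j$ such that each request of $T$ accepts a site of $S$.*

**Proof.** Round each positive $r_t$ up to the nearest integer power of 4, and call the result its *class* $\hat r_t$. For $r_t=0$, use a power of 4 so small that $6\hat r_t$ is below every positive distance.

Scan the requests by increasing class, and within a class by nondecreasing price limit. Request $t$ becomes a *leader* unless an earlier leader $t'$ of its class has $\delta(i_t,i_{t'})\le4\hat r_t$. For a leader $t$, its *ball* is the set of sites of $Z'$ within distance $\hat r_t$ of $i_t$. Let $W_t$ be the union of this ball and all sets $W_{t'}$ of lower class that meet the ball.

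By induction, $W_t$ lies within distance $2\hat r_t$ of $i_t$, because sets of lower class have diameter at most $\hat r_t$. Sets of the same class are therefore disjoint.

The whole family is laminar, again by induction. Suppose that a set $W'$ of lower class meets $W_t$. If it meets the ball, it is contained in $W_t$. Otherwise it meets some set $W''\subseteq W_t$ of lower class that meets the ball. The sets $W'$ and $W''$ are nested, and $W''\not\subseteq W'$, so $W'\subseteq W''\subseteq W_t$.

Fix an order of the sites by nondecreasing price. For each set $W$ of the family, let $Q(W)$ be its shortest initial segment of $y'$-value at least 1. By hypothesis, $Q(W_t)$ exists and contains only sites of price at most $\ell_t$.

A site $j$ belongs to $Q(W)$ exactly when $j\in W$ and its predecessors in $W$ have value less than 1. The sets containing $j$ form a chain, along which this value is nondecreasing. Hence the sets $W$ with $j\in Q(W)$ form a directed path in the laminar forest. Identifying each node with the arc to its parent, after adding a root, we see that the program

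$$\min\Bigl\{\sum_{j\in Z'}f_j\zeta_j:\ \zeta(Q(W))\ge1\text{ for all }W,\ \zeta\ge0\Bigr\}$$

has a network matrix. Such matrices are totally unimodular [18, Section 19.3]. Since $y'$ is feasible, the support $S$ of an optimal vertex has the required cost.

Each $t\in T$ has a leader $t'$ of its class, possibly itself, with $\ell_{t'}\le\ell_t$ and $\delta(i_t,i_{t'})\le4\hat r_t$. A site of $S\cap Q(W_{t'})$ has price at most $\ell_t$ and lies within distance $6\hat r_t$ of $i_t$. Its distance is thus at most $24r_t$, also when $r_t=0$. □

Algorithm 1 opens sites as long as they can be filled completely. After that, no closed site can be overloaded by the requests that accept it, so Lemma 2 suffices.

**Algorithm 1** /Rounding a solution of (7)–(12)/

*Begin*

Step 1. Open $A$ and ship $M$. Set $q'_t:=q_t$ for every request $t$.

Step 2. *While* some closed $j\in Z$ has $\sum_{t\text{ accepts }j}q'_t\ge K_j$ *do*

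- Open $j$ and assign to it $\min(q'_t,2z_{tj})$ units of each request $t$.
- Bring its load to exactly $K_j$ with further unassigned units of requests that accept it.
- Subtract the assigned amounts from $q'$.

Step 3. Apply Lemma 2 to the set $Z'$ of closed sites, the vector $4y$, and the requests with $q'_t>0$. Open the resulting set, and assign each remaining request to a site of this set that it accepts.

*End*

**Proposition 3.** *Algorithm 1 opens a set $S_0$ that can supply all demand, with $F(S_0)\le10f(y)$ and $C(S_0)\le1442\,\Gamma c(x)$.*

**Proof.** Step 1 respects capacities by (7).

In Step 2, a request with $z_{tj}>0$ accepts $j$. The first assignment to $j$ totals at most $10K_jy_j\le K_j$ by (10), and the loop condition allows it to be completed. The cost $f_j=a_jK_j$ is at most the sum of the price limits of the units assigned to $j$. By (11), Step 2 therefore costs at most $5\sum_{j\in Z}f_jy_j$.

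A request that remains after Step 2 has sent at least $2z_{tj}$ units to every site $j$ opened in that step. These sites thus carry less than half of $\sum_jz_{tj}=q_t$. By (8),

$$q_t/2<\sum_{j\in N_t\cap Z'}z_{tj}\le2q_t\,y(N_t\cap Z').$$

So Lemma 2 applies to $4y$, and Step 3 costs at most $4\sum_{j\in Z}f_jy_j$. It violates no capacity, because the loop condition fails at every site of $Z'$.

Opening $A$ costs at most $10\sum_{j\in A}f_jy_j$, which proves the first bound. All demand is supplied by (9), and any surplus can be discarded. The connection cost is at most $2c(x)+\sum_t\bar c_tq_t$, and (12) gives the second bound. □

The large factor on connection cost is removed by greedy augmentation. This technique is due to Guha and Khuller [12] and was combined with scaling in [9, 16]. We include a proof that covers capacities and arbitrary costs.

Given a feasible set $S$, let $\Delta_j=C(S)-C(S\cup\{j\})$. As long as some site has $\Delta_j>f_j$, the procedure adds such a site with minimum ratio $f_j/\Delta_j$.

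**Lemma 3.** *Let the unit costs be arbitrary nonnegative numbers. For every $s\ge1$ and every feasible solution with opening cost $F^*$ and connection cost $C^*$, greedy augmentation from a feasible set $S_0$ ends with total cost at most*

$$F(S_0)+C(S_0)/s+F^*\ln s+C^*.$$

**Proof.** Let $S^*$ and $x^*$ be the given solution, and let $x$ be an optimal assignment for the current set $S$. Decompose $x^*-x$ conformally into cycles and into paths that lead from sites losing load to sites gaining load.

Each cycle, and each path ending in $S$, can be applied to $x$ without opening a site, so it has nonnegative cost. The paths ending at one site $j\in S^*\setminus S$ can be applied together once $j$ is open. Therefore

$$\sum_{j\in S^*\setminus S}\Delta_j\ge u,\qquad\text{where } u=C(S)-C^*.\tag{18}$$

Define the concave function $\psi(u)=\inf_{s'\ge1}(u/s'+F^*\ln s')$. It equals $u$ for $u\le F^*$ and has slope $F^*/u$ for $u>F^*$. The ratio of the chosen site is less than 1. When $u>F^*$, it is also at most $F^*/u$, by (18). By concavity, $F(S)+\psi(u)$ never increases.

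At termination, (18) gives $u\le F^*$. The final cost is thus $F(S)+\psi(u)+C^*$, which is at most $F(S_0)+\psi(C(S_0)-C^*)+C^*$. Taking $s'=s$ in the definition of $\psi$ proves the claim. □

**Proposition 4.** *CFLP can be approximated within $15+\ln\Gamma$ in deterministic polynomial time.*

**Proof.** Scale all costs to integers. Let $\mathcal P$ be the convex hull of the solutions of (2)–(4). Its vertices are integral and have polynomial encoding length. Put $\Phi(x,y)=10f(y)+14c(x)$.

For an integer $b$, run the ellipsoid method on $\mathcal P\cap\{\Phi\le b\}$. Given a separation oracle, this method finds a point of such a polytope or proves it empty in polynomial time [11, Theorem 6.4.1].

At each query point, and at the point returned if there is one, first check (2), (3), the bounds on the variables and $\Phi\le b$. If these hold, apply Proposition 2. A violated inequality (6) is a valid cut by Proposition 1, and its encoding length is polynomial in that of the instance and the point. If a solution of (7)–(12) is found instead, stop and run Algorithm 1. Since $1442=14\cdot103$, its output satisfies

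$$F(S_0)+\frac{C(S_0)}{103\,\Gamma}\le\Phi(x,y)\le b.$$

Each run therefore either produces such a set or proves $b<\min_{\mathcal P}\Phi$. This minimum is an integer, so binary search yields a successful run with $b\le\min_{\mathcal P}\Phi\le10F^*+14C^*$, where $F^*$ and $C^*$ are the costs of an optimal solution.

Now apply greedy augmentation. By Lemma 3 with $s=103\,\Gamma$, the final cost is at most

$$(10+\ln103+\ln\Gamma)F^*+15C^*.$$

As $\ln103<5$, the result follows. □

For soft capacities, Lemma 2 can be combined directly with the linearization of Jain and Vazirani [15] and with filtering as in [20].

**Proposition 5.** *SCFLP can be approximated within $6+5\ln\Lambda$ in deterministic polynomial time.*

**Proof.** Consider UFLP with opening costs $f_j$ and unit costs $c'_{ij}=c_{ij}+a_j$. Its solutions can be taken single-source. A load $D$ requires lines of total cost $f_j\lceil D/K_j\rceil\le f_j+a_jD$, so each solution gives an SCFLP solution of no greater cost. Conversely, an optimal SCFLP solution with costs $F^*$ and $C^*$ gives a UFLP solution with costs $\bar F\le F^*$ and $\bar C\le C^*+F^*$.

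Let $(x,y)$ be optimal for the usual relaxation of UFLP, with constraints $x_{ij}\le d_iy_j$. Put $v_i=\sum_jc'_{ij}x_{ij}/d_i$. The sites with $c'_{ij}\le2v_i$ supply at least half of $d_i$, so their $y$-value is at least $1/2$. Give $i$ the request whose radius $r$ and price limit are the largest distance and the largest price among these sites. An accepted site has unit cost at most

$$g_i(24r)+2v_i\le2\Lambda^5v_i+2v_i\le4\Lambda^5v_i.$$

Lemma 2, applied to $J$ and $2y$, gives a set $S_0$ with $F(S_0)+C(S_0)/(2\Lambda^5)\le2\bar F+2\bar C$, where $C$ now refers to the costs $c'$. By Lemma 3, the cost after augmentation is at most

$$(2+\ln2+5\ln\Lambda)\bar F+3\bar C\le(6+5\ln\Lambda)F^*+3C^*.\qquad\Box$$

## 5 Reductions from set covering

Consider an unweighted SCP instance with $\nu$ elements and $\sigma$ nonempty sets that together cover them. We use two published results.

- If all sets have size at most a sufficiently large constant $k$, approximation within $\ln k-O(\ln\ln k)$ is NP-hard (Trevisan [21]).
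- For some $c>0$, approximation within $c\ln(\nu\sigma)$ is NP-hard (see Dinur and Steurer [10]).

Related hardness results for capacitated covering by balls, where radii belong to the sites, appear in [3]. Our construction uses two kinds of customers, whose tariffs are multiples of one tariff $\varphi$.

**Definition 4.** A *layout* with parameters $(L,h,r,r',R)$ places in a metric space a point $P_e$ for each element $e$, a point $P_S$ for each set $S$, and a *chain* $v_0,\dots,v_L=P_S$ for each pair $e\in S$. Points may coincide. We require that:

(i) on the chain of $(e,S)$, we have $\delta(P_e,v_0)\le r'$ and consecutive points are at distance at most $h$;

(ii) if $L\ge1$, chains of different sets are at distance at least $r$;

(iii) if $e\notin S$, all chains of $S$ are at distance at least $R$ from $P_e$.

Assume $\varphi(R)>0$, and $\varphi(r)>0$ if $L\ge1$. The *loss* of the layout is

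$$\varepsilon=\frac{\varphi(r')}{\varphi(R)}+L\,\frac{\varphi(h)}{\varphi(r)},$$

where the second term is omitted if $L=0$.

A layout defines a CFLP instance with unit demands as follows.

- At $P_e$ there is a customer with tariff $\varphi/\varphi(R)$.
- At $P_S$ there is a site of cost 1 and capacity $\nu$.
- For each chain, each of $v_0,\dots,v_{L-1}$ holds a *relay site* of cost 0 and capacity 1, and a *relay customer* with tariff $\varphi/\varphi(r)$.

**Lemma 4.** *A cover of size $b$ gives a solution of cost at most $b+\nu\varepsilon$. A solution of cost $b$ gives, in polynomial time, a cover of size at most $b$. If $L=0$, both statements also hold for SCFLP.*

**Proof.** Given a cover, open its sites and all relay sites. Each element chooses a chain leading to a set of the cover, and its customer uses the site at $v_0$. Each relay customer on that chain moves one step forward. All other relay customers stay at their own sites at no cost. Each element accounts for a cost of at most $\varepsilon$.

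Conversely, take the sets whose sites of cost 1 are open, and let $e$ be an element they do not cover. Any part of its demand served on a chain of a set $S\not\ni e$ costs at least 1 per unit, by (iii). The rest is served at relay sites of closed sets.

The relay capacity of a closed set equals its relay demand. Each unit of element demand served there therefore forces a unit of that relay demand to a site of another set. By (ii), this also costs at least 1.

The connection cost is thus at least the number of uncovered elements. Adding one set for each of them gives the required cover. When $L=0$ there are no relays, and capacities play no part in the argument. □

**Proposition 6.** *Let a family of tariffs be closed under positive multiples, and let $\kappa$ be a sufficiently large constant. With unit demands and tariffs from this family, approximation within $\ln\kappa-O(\ln\ln\kappa)$ is NP-hard*

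*(a) for both CFLP and SCFLP, if $\Lambda>\kappa$;*

*(b) for CFLP, if $\Gamma>8\kappa^3$.*

**Proof.** It suffices to construct layouts of loss at most $1/\kappa$. Indeed, take sets of size at most $k=\lfloor\kappa/\ln\kappa\rfloor$. A minimum cover has size $b\ge\nu/k$, so $b+\nu\varepsilon\le(1+1/\ln\kappa)b$. Lemma 4 and [21] then give the claim. The layouts below use finitely many distances and two multiples of a tariff, all of which are constants of the reduction.

(a) Choose $\varphi$ and $r'$ with $\varphi(2r')>\kappa\varphi(r')$. Join $P_e$ to $P_S$ by an edge of length $r'$ whenever $e\in S$. Use shortest-path distances truncated at $R=2r'$. This is a layout with $L=0$ and loss below $1/\kappa$.

(b) By (a), we may assume $\Lambda\le\kappa$. Choose $\varphi$ and $0<h\le R$ with

$$h\,\varphi(R)>8\kappa^3R\,\varphi(h).$$

Let $r$ be the first of $R/2,R/4,\dots$ such that $\varphi(r)\le\varphi(R)/(2\kappa)$. It exists because $\varphi(h)$ is below this bound. By the choice of $r$,

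$$\varphi(r)\ge\varphi(2r)/\kappa>\varphi(R)/(2\kappa^2).$$

For every pair $e\in S$, create a new path of $L=\lceil R/h\rceil\le2R/h$ edges of length $h$ ending at $P_S$. Join its first vertex to $P_e$ by an edge of length $r'=r$. Use shortest-path distances truncated at $R$.

Leaving the chains of a set requires an edge of length $r$, which gives (ii). A route from $P_e$ to a chain of a set $S\not\ni e$ must traverse an entire chain of $e$, which gives (iii). Finally,

$$\varepsilon\le\frac1{2\kappa}+\frac{2R}{h}\cdot\frac{2\kappa^2\varphi(h)}{\varphi(R)}<\frac1\kappa.\qquad\Box$$

**Proposition 7.** *For every $p>1$ there is $c_p>0$ such that CFLP with tariffs $g_i(r)=w_ir^p$ is NP-hard to approximate within $c_p\ln n$. This holds for integer points of Euclidean three-space, unit demands and two distinct weights.*

**Proof.** Number the elements $1,\dots,\nu$ and the sets $S_1,\dots,S_\sigma$. Put

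$$h=1,\qquad r=(8\nu^3\sigma)^{\lceil1/(p-1)\rceil},\qquad r'=\sigma r,\qquad R=2\nu r',\qquad L=2\nu R.$$

Let $P_e=(eR,0,0)$ and $P_{S_k}=(0,R,kr)$. The chain of $(e,S_k)$ starts at $(eR,0,kr)$. It runs in unit steps to $(eR,R,kr)$ and then to $P_{S_k}$. Its last point is repeated until it has $L$ steps.

Condition (i) is clear. Chains of different sets lie in parallel planes at distance at least $r$, which gives (ii). Every point on a chain of an element other than $e$ differs from $P_e$ by at least $R$ in the first or second coordinate, which gives (iii). The loss is

$$\varepsilon=(2\nu)^{-p}+4\nu^2\sigma r^{1-p}\le1/\nu.$$

By Lemma 4, a $\beta$-approximation for these instances gives a $2\beta$-approximation for SCP. For fixed $p$, the number of customers $n\le\nu+\nu\sigma L$ is polynomial in $\nu\sigma$. The result follows from [10]. □

## 6 Conclusion

Proposition 4 yields the main algorithmic result. For its last statement we use the rounding theorem of Shmoys and Tardos [19]: a fractional assignment can be made single-source in polynomial time, on the same sites and at no greater cost, while increasing each load by at most the largest demand.

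**Theorem 1.** *CFLP with divisible demands, arbitrary hard capacities and customer-specific tariffs on a metric has a deterministic polynomial-time $(15+\ln\Gamma)$-approximation. For concave tariffs the ratio is 15. With unit demands, the solution can be taken single-source. With arbitrary demands, it can be made single-source at no greater cost, with load at most $K_j+\max_id_i$ at each open site $j$.*

Now apply Proposition 6 with $\kappa=\Gamma^{1/3}/3$ or $\kappa=\Lambda/2$, or with arbitrarily large $\kappa$ when the parameter is infinite. Together with Propositions 4 and 5, this gives the classification.

**Theorem 2.** *Assume P ≠ NP, and consider any family of tariffs closed under positive multiples. The best ratios attainable in polynomial time, over all metrics and all choices of tariffs from the family, obey the following bounds. The lower bounds apply when the parameter exceeds an absolute constant.*

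| Problem | Lower bound | Upper bound |
|---|---|---|
| CFLP, divisible or unit demands | $\frac13\ln\Gamma-O(\ln\ln\Gamma)$ | $\ln\Gamma+15$ |
| SCFLP, single-source | $\ln\Lambda-O(\ln\ln\Lambda)$ | $5\ln\Lambda+6$ |

*In particular, CFLP has a constant ratio if and only if $\Gamma<\infty$, and SCFLP has one if and only if $\Lambda<\infty$.*

For weighted powers of distance, Proposition 7 makes the separation explicit.

**Theorem 3.** *Let the unit costs be $c_{ij}=w_i\delta_{ij}^{\,p}$, for a fixed $p>0$. Then SCFLP is approximable within $6+5p\ln2$. CFLP with divisible or unit demands is approximable within 15 if $p\le1$. If $p>1$, it is NP-hard to approximate within $c_p\ln n$, even in $\mathbb R^3$.*

The coefficient of $\ln\Gamma$ in Theorem 1 cannot be lowered in general, unless P = NP. The tariff equal to $r$ for $r\le1$ and to $\Gamma r$ for $r>1$ has parameters $\Gamma$ and $\Lambda=2\Gamma$, so Proposition 6(a) gives the lower bound $\ln\Gamma-O(\ln\ln\Gamma)$ for its multiples.

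The additive constant 15 has not been optimized, and it does not improve the ratio 5 known for a common linear tariff. We do not know whether individual concave tariffs make CFLP strictly harder to approximate than that case. It is also open whether Proposition 7 holds in the plane, where chains cannot pass over one another.

## References

[1] L. Alfandari. Improved approximation of the general soft-capacitated facility location problem. ESSEC Working Paper DR 05003, 2005.

[2] H.-C. An, M. Singh and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM J. Comput.* 46 (2017). arXiv:1407.3263.

[3] S. Bandyapadhyay, S. Bhowmick, T. Inamdar and K. Varadarajan. Capacitated covering problems in geometric spaces. *Discrete Comput. Geom.* 63 (2020).

[4] M. Bansal, N. Garg and N. Gupta. A 5-approximation for capacitated facility location. In *Proc. ESA*, 2012.

[5] J. Bar-Ilan, G. Kortsarz and D. Peleg. Generalized submodular cover problems and applications. *Theoret. Comput. Sci.* 250 (2001).

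[6] J. Byrka and M. Lewandowski. Concave connection cost facility location and the star inventory routing problem. arXiv:1912.00770, 2019.

[7] R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

[8] D. Chakrabarty, E. Grant and J. Könemann. On column-restricted and priority covering integer programs. In *Proc. IPCO*, 2010.

[9] M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. *SIAM J. Comput.* 34 (2005).

[10] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.

[11] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] S. Guha and S. Khuller. Greedy strikes back: improved facility location algorithms. *J. Algorithms* 31 (1999).

[13] M. Hajiaghayi, W. Hu, J. Li, S. Li and B. Saha. A constant factor approximation algorithm for fault-tolerant k-median. *ACM Trans. Algorithms* 12 (2016).

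[14] M. Hajiaghayi, M. Mahdian and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[15] K. Jain and V.V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48 (2001).

[16] M. Mahdian, Y. Ye and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM J. Comput.* 36 (2006).

[17] R. Ravi and A. Sinha. Multicommodity facility location. In *Proc. SODA*, 2004.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] D.B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62 (1993).

[20] D.B. Shmoys, É. Tardos and K. Aardal. Approximation algorithms for facility location problems. In *Proc. STOC*, 1997.

[21] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC*, 2001.
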